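# Digital Nets Beat the Monte Carlo Rate, Uniformly in Dimension and Time, for Local Markov Chains That Synchronize

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider Markov chains whose $s$ coordinates sit on a graph of bounded degree and are updated on a fixed schedule by local rules, each comparing one uniform number with a bounded number of thresholds. We assume that two copies driven by the same numbers synchronize. This means either a contraction of Dobrushin type or, on a $d$-dimensional lattice, disagreement at a site with probability $o(T^{-d})$ after $T$ steps. We construct a randomized digital net of $N$ points that depends only on the graph. For sums of bounded local costs, it gives an unbiased estimator with variance $\mathcal O(N^{-1-\gamma})$. Neither $\gamma>0$ nor the constant depends on $s$ or on the number of steps, and the copies are never sorted. Examples include lattice networks of finite queues and the Ising model at every temperature above the critical one. We also show that no method that sees the chain only through its states has a single $\gamma>0$ for all such chains.

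**Keywords.** Markov chains, randomized quasi-Monte Carlo, digital nets, interacting particle systems.

## 1 Introduction

A large queueing network or spin system has far too many states for its distribution to be computed from the transition matrix. Monte Carlo (MC) simulation of $N$ independent copies gives a variance of order $1/N$, whatever the number $s$ of coordinates and the number $n$ of steps. Quasi-Monte Carlo (QMC) methods aim at a faster decay. The obstacle is that one path consumes about $sn$ uniform numbers, and its cost is a discontinuous function of them.

Lécot and Tuffin [LT04] avoid this high-dimensional integral by sorting the copies at each step and advancing them with a low-dimensional point set. El Haddad, Lécot and L'Ecuyer [ELL08] extended the idea to subsets of $\mathbb Z^s$ with a nested sort. For chains that move one coordinate at a time, under variation bounds on the transition probabilities, they obtained a worst-case error $\mathcal O(nN^{-1/(s+1)})$. They left larger models and randomization for future work.

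For randomized versions, variance $\mathcal O(N^{-3/2})$ is known for monotone scalar chains [LLT08], and $o(N^{-1})$ with a Hilbert curve sort [GC15]. Special point sets give $\mathcal O(N^{-1-4/(s(s+4))})$ under Lipschitz conditions [LWDL22]. The rate $\mathcal O(N^{-4/3})$ was recently proved for coordinatewise Metropolis updates, at a fixed horizon and for product targets [DDPZ26]; see also the review in [HO26]. In each of these results, either the proved gain fades as $s$ grows or the coordinates do not interact. The question remains whether QMC can gain a fixed power of $N$ over MC, however many interacting coordinates and steps there are.

We show that it can, for bounded local costs of locally interacting chains that follow a fixed schedule and satisfy one of the two synchronization conditions of Section 4. The chain need not be reversible or monotone, and on lattices its interactions need not be weak. The method is a digital net in the full dimension $sn$, in which the digits used by any small connected group of updates are exactly independent. The main work is to prove that the Walsh spectrum of the cost concentrates exponentially on such groups, using only information about two copies at a time.

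Several ingredients are classical. The net is chosen greedily, as in the Gilbert–Varshamov argument and in component-by-component constructions [DKPS05], and its variance formula is standard [DP10]. Influence matrices and path coupling come from [Dob70, BD97], estimates of higher derivatives under Dobrushin's condition go back to [Gro81], and sums over trees are the usual tool of cluster expansions. Small space-time clusters of dependence drive the arguments of [LS16, FGWWY23]. QMC inputs for exact sampling were tested in [LS06]. For equilibrium marginals of certain spin systems, [AFFGW25, CCLZ26] improve on the cost of MC with algorithms tailored to the Gibbs measure. Here we keep the given chain and change only its inputs, so transient and path-dependent costs are covered too.

Section 2 describes the method. Section 3 bounds its variance by a variation built from mixed differences. Section 4 proves the main theorem and the lower bound, and Section 5 verifies the hypotheses for three families of chains.

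## 2 The method

Let $G$ be a connected graph on a set $V$ of $s$ sites, with degrees at most $\Delta$. Write $B(v,r)$ for the ball of radius $r$ around $v$. The state space is $\mathbf E=\prod_{v\in V}E_v$ with $E_v\subseteq\mathbb Z$. The initial state $X_0$ is fixed, and

$$X_n(v)=\varphi_{n,v}(X_{n-1},U_{n,v}),\qquad n\ge1,\ v\in V, \tag{1}$$

where the *inputs* $U_{n,v}$ are independent and uniform on $[0,1)$. A pair $y=(n,v)$ is called an *update*. We assume throughout that:

- $\varphi_{n,v}(x,u)$ depends on $x$ only through the coordinates in $B(v,1)$;
- for each update, $[0,1)$ can be cut into at most $Q$ intervals, not depending on $x$, on each of which $\varphi_{n,v}(x,\cdot)$ is constant.

The second property holds for simulation by inversion when the sets $E_v$ have bounded size. A site may rest during a step, in which case $\varphi_{n,v}(x,u)=x_v$.

We want the expectation of a total cost

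$$F=\sum_{n,v}w_{n,v}(X_n). \tag{2}$$

The sum is finite, and each $w_{n,v}$ is bounded and depends only on the coordinates in $B(v,R)$. We regard $F$ as a function of the inputs.

Let $N=2^m$ with $m\ge1$. The method has three parts.

*Short sets of digits.* Call two distinct updates $(n,v)$ and $(n',v')$ adjacent if $|n-n'|\le1$ and $v'\in B(v,1)$. This graph has degrees at most $D=3\Delta+2$. For a finite set $Z$ of updates, let $\tau(Z)$ be the least cardinality of a connected set of updates containing $Z$.

A *digit* is a pair $a=(y,j)$, standing for the $j$th binary digit of $U_y$. For a finite nonempty set $A$ of digits, let $\operatorname{supp}A$ be the set of updates that it involves. Let $j_y(A)$ be the largest $j$ with $(y,j)\in A$, or $0$ if there is none. Put

$$\operatorname{size}(A)=\tau(\operatorname{supp}A)+\sum_y j_y(A).$$

Set $\kappa=8D^2$ and $\ell=\lfloor \ln N/(2\ln\kappa)\rfloor$. We call $A$ *short* if $\operatorname{size}(A)\le\ell$.

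A connected set of $\tau$ updates containing $y$ is traced by a walk of length $2\tau-2$ from $y$, so there are at most $D^{2\tau}$ such sets. On each of them, a total depth $J=\sum j_y$ can be distributed in at most $2^{\tau+J}$ ways, and at most $2^J$ sets of digits have given depths. The number of short sets whose support contains $y$ is therefore at most

$$\sum_{\substack{\tau,J\ge1\\ \tau+J\le\ell}}(2D^2)^\tau4^J\le\kappa^\ell\sum_{\tau\ge1}4^{-\tau}\sum_{J\ge1}2^{-J}\le\frac{\sqrt N}{3}. \tag{3}$$

*Choosing the generating vectors.* Order the updates by time, arbitrarily within a step, and order the digits of each update by depth. For each digit $a$ in turn, draw $g_a$ uniformly from $\mathbb F_2^m$, excluding the vectors $\sum_{a'\in A\setminus\{a\}}g_{a'}$ for all short sets $A$ whose last element is $a$. By (3), at least $2N/3$ vectors are allowed. Hence every finite nonempty set $A$ satisfies

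$$\mathbb P\Big[\sum_{a\in A}g_a=0\Big]\ \begin{cases}=0&\text{if $A$ is short,}\\ \le 3/(2N)&\text{otherwise.}\end{cases} \tag{4}$$

*Advancing the copies.* Draw independent fair bits $\sigma_a$, independently of the vectors $g_a$. Index the copies by $i\in\mathbb F_2^m$. Copy $i$ follows (1) with the inputs $U^i$ whose digit $a$ is

$$\langle i,g_a\rangle+\sigma_a\pmod 2.$$

The estimator is $\widehat F_N=N^{-1}\sum_iF(U^i)$.

The construction uses neither the rules, nor the costs, nor the horizon. Listing the short sets takes $\sqrt N(\log N)^{\mathcal O(1)}$ operations per update. On average, $\mathcal O(\log(NQ))$ digits suffice to place all $N$ inputs of an update in their intervals, and in Gray code order each input costs one exclusive-or of words of that length. The work per update is thus $\mathcal O(N)$, as for MC.

## 3 Walsh coefficients and variations

*The variance.* For a finite set $A$ of digits, let $\chi_A$ be $-1$ raised to the sum of these digits. The functions $\chi_A$ form an orthonormal basis. Write $\widehat F(A)=\mathbb E[F\chi_A]$.

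**Lemma 1.** *Each copy has the law of the chain (1). For every square integrable function $F$ of finitely many inputs, $\widehat F_N$ is unbiased and*

$$\operatorname{Var}\widehat F_N\le\frac{3}{2N}\sum_{\operatorname{size}(A)>\ell}\widehat F(A)^2 .$$

*Proof.* Given the vectors $g_a$, the digits of any one copy are independent fair bits. The average of $\chi_A(U^i)$ over $i$ equals $\chi_A(\sigma)$ if $\sum_{a\in A}g_a=0$, and vanishes otherwise. By orthonormality,

$$\operatorname{Var}\widehat F_N=\sum_{A\ne\emptyset}\mathbb P\Big[\sum_{a\in A} g_a=0\Big]\widehat F(A)^2 .$$

Apply (4). ∎

In particular, the variance never exceeds $3/2$ times that of MC.

*Mixed differences.* A *step function* is a bounded function of finitely many inputs that, in each input, is constant on the intervals of Section 2. The terms of (2) are step functions.

Let $Z$ be a finite set of updates, and choose two values for each input in $Z$. Let $\partial_zf$ be the difference of $f$ between the two values of $U_z$, and let $\partial_Z=\prod_{z\in Z}\partial_z$. Define

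$$|f|_Z=\sup\mathbb E|\partial_Zf| .$$

The supremum is over the chosen values, and the expectation is over the inputs outside $Z$. For $0<\vartheta<1$ and $\mu>0$, the *variation* of $f$ is

$$\mathcal V(f)=\sum_{Z\ne\emptyset}\vartheta^{|Z|}e^{\mu\tau(Z)}|f|_Z .$$

Like the variation of Hardy and Krause, it collects mixed differences of all orders.

We also need the martingale differences

$$d_z=\mathbb E[F\mid U_y,\ y\le z]-\mathbb E[F\mid U_y,\ y<z],$$

for the order of updates chosen above. Put $\mathcal D(F)=\max_z\|d_z\|_\infty$.

**Lemma 2.** *There are $\lambda,C>0$, depending only on $\vartheta,\mu,Q$, such that every finite sum $F=\sum_rf_r$ of step functions satisfies*

$$\sum_{A\ne\emptyset}e^{\lambda\operatorname{size}(A)}\widehat F(A)^2\le C\,\mathcal D(F)\sum_r\mathcal V(f_r).$$

*Proof.* Let $P_{z,j}$ be the conditional expectation that keeps the first $j$ digits of $U_z$ and all other inputs. Put $\Pi_z=I-P_{z,0}$ and $\Pi_{z,j}=P_{z,j}-P_{z,j-1}$. For $Z\neq\emptyset$ and $\mathbf j\in\{1,2,\dots\}^Z$, the operator $\Pi_{Z,\mathbf j}=\prod_{z\in Z}\Pi_{z,j_z}$ is the orthogonal projection on the span of those $\chi_A$ with $j_z(A)=j_z$ for all $z\in Z$.

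Let $f$ be a step function. At a point $u$, the function $\Pi_{z,j}f$ is half the difference between two averages of $f$: over the dyadic interval of length $2^{-j}$ containing $u$, and over its sibling. It vanishes unless their common parent contains a threshold in its interior. These parents have total length at most $Q2^{1-j}$. The function $\Pi_zf$ is also an average of differences $\partial_z f$. Therefore

$$\mathbb E|\Pi_z\Pi_{Z,\mathbf j}f|\le|f|_{Z\cup\{z\}}\prod_{z'\in Z}Q2^{-j_{z'}} \tag{5}$$

for every $z$. When $z\in Z$, we have used $\Pi_z\Pi_{Z,\mathbf j}=\Pi_{Z,\mathbf j}$.

Since $\Pi_zd_z=d_z$, every bounded $g$ of mean zero satisfies

$$|\mathbb E[gF]|=\Big|\sum_z\mathbb E[d_z\,\Pi_zg]\Big|\le\mathcal D(F)\sum_z\mathbb E|\Pi_zg| .$$

Apply this to each $g=\Pi_{Z,\mathbf j}f_r$ and use (5):

$$\|\Pi_{Z,\mathbf j}F\|_2^2=\sum_r\mathbb E[F\,\Pi_{Z,\mathbf j}f_r]\le\mathcal D(F)\prod_{z\in Z}Q2^{-j_z}\sum_r\Big(|Z|\,|f_r|_Z+\sum_{z\notin Z}|f_r|_{Z\cup\{z\}}\Big).$$

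Let $\theta=\vartheta/(6Q)$. Multiply by $\theta^{|Z|}e^{\mu\tau(Z)}\prod_{z\in Z}2^{j_z/2}$ and sum over $\mathbf j$ and $Z$. We use $\sum_{j\ge1}2^{-j/2}<3$, the inequality $k2^{1-k}\le1$, and the monotonicity of $\tau$. The result is

$$\sum_{A\ne\emptyset}\Sigma(A)\widehat F(A)^2\le(1+\vartheta^{-1})\,\mathcal D(F)\sum_r\mathcal V(f_r), \tag{6}$$

where

$$\Sigma(A)=\sum_{\emptyset\ne Z\subseteq\operatorname{supp}A}\theta^{|Z|}e^{\mu\tau(Z)}\prod_{z\in Z}2^{j_z(A)/2}.$$

Let $k=|\operatorname{supp}A|$ and $\mu'=\min(\mu,\frac12\ln2)$. Keeping all subsets $Z$, or only the largest one, gives respectively

$$\Sigma(A)\ge(1+\theta)^k-1\ge\frac{\theta}{1+\theta}(1+\theta)^k,\qquad\Sigma(A)\ge\theta^ke^{\mu'\operatorname{size}(A)} .$$

Choose $p\in(0,1)$ with $\theta^p(1+\theta)^{1-p}=1$. The geometric mean of the two bounds, with weights $1-p$ and $p$, no longer involves $k$:

$$\Sigma(A)\ge\Big(\frac\theta{1+\theta}\Big)^{1-p}e^{p\mu'\operatorname{size}(A)} .$$

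Insert this in (6) and take $\lambda=p\mu'$. ∎

## 4 Convergence analysis

We say that the chain *synchronizes* if it meets one of the following conditions. Both concern two copies driven by the same inputs.

**(D)** There are constants $K\ge1$ and $0<\alpha<1$, and nonnegative matrices $\mathcal C_n=(c_n(v,v'))$ with $c_n(v,v')=0$ for $v'\notin B(v,1)$, that have two properties. First, whenever $x$ and $x'$ differ only at $v'$,

$$\mathbb P[\varphi_{n,v}(x,U)\ne\varphi_{n,v}(x',U)]\le c_n(v,v').$$

Second, all row and column sums of $\mathcal C_{n+t}\cdots\mathcal C_{n+1}$ are at most $K\alpha^t$, for all $n\ge0$ and $t\ge1$.

**(L)** The graph $G$ is a $d$-dimensional box or torus with nearest-neighbor edges, and for some $T\geq1$,

$$\delta(T)\le(2T)^{-d}(2\cdot3^d)^{-5^d}.$$

Here $\delta(T)$ is the supremum of the probability that two copies disagree at a given site after $T$ steps. The supremum is over sites, pairs of starting states, and starting times $0,T,2T,\dots$

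Condition (L) holds for large $T$ as soon as $\delta(T)=o(T^{-d})$.

**Theorem 1.** *Suppose that the chain (1) satisfies (D) or (L). There are $\gamma>0$ and $C<\infty$ such that, for every initial state, every cost (2) and every $N=2^m$, the estimator $\widehat F_N$ is unbiased and*

$$\operatorname{Var}\widehat F_N\le\frac{C}{N^{1+\gamma}}\ \max_{n,v}\|w_{n,v}\|_\infty\sum_{n,v}\|w_{n,v}\|_\infty .$$

*The constants depend only on $\Delta,Q,R,K,\alpha$ under (D), and only on $d,Q,R,T$ under (L).*

For one local cost at an arbitrary time, the variance is $\mathcal O(N^{-1-\gamma})$. For an average of $k$ costs over space and time, each bounded by $1$, it is $\mathcal O(k^{-1}N^{-1-\gamma})$. The gain thus comes on top of the usual gain from averaging.

The proof bounds the two factors in Lemma 2. Constants below depend only on the parameters listed in the theorem.

*Blocks and gates.* Under (L), cut each axis into intervals with lengths in $[T,2T)$, using one interval if the side is shorter than $T$. Call the resulting boxes *blocks*. Let $\mathcal N(b)$ consist of the at most $3^d$ blocks that equal or touch $b$. Under (D), put $T=1$, let the blocks be single sites, and put $\mathcal N(b)=B(b,1)$.

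*Stage* $h$ consists of the steps $(h-1)T+1,\dots,hT$. The value of block $b$ at the end of stage $h$ is a function $\Phi_{h,b}$ of two groups of variables: the blocks of $\mathcal N(b)$ at the start of the stage, and the inputs of the stage at their sites. We call $(h,b)$ a *gate* and say that it *reads* these variables. There is a constant $\Lambda$ such that each gate reads at most $\Lambda$ variables, and each input is read by at most $\Lambda$ gates.

**Lemma 3.** *There are nonnegative matrices $\mathcal C_h=(c_h(b,b'))$, vanishing for $b'\notin\mathcal N(b)$, whose products over $t$ consecutive stages have row and column sums at most $K\alpha^t$, with the following property. Let $I$ be a set of blocks. For each $b\in I$, let $x^b$ and $\tilde x^b$ be states that differ only on a block $b'\in\mathcal N(b)$, which may depend on $b$. Then*

$$\mathbb P\big[\Phi_{h,b}(x^b)\ne\Phi_{h,b}(\tilde x^b)\text{ for all }b\in I\big]\le\prod_{b\in I}c_h(b,b'). \tag{7}$$

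*Under (L), we may take $K=1$ and $\alpha=1/2$.*

*Proof.* Under (D), the events for different $b$ depend on different inputs, so they are independent.

Under (L), each event has probability at most $(2T)^d\delta(T)\le(2\cdot3^d)^{-5^d}$. A gate shares inputs with at most $5^d$ gates, itself included. Hence at least $|I|/5^d$ of the events are mutually independent. This gives (7) with $c_h(b,b')=(2\cdot3^d)^{-1}$ for $b'\in\mathcal N(b)$. The row and column sums of this matrix are at most $1/2$. ∎

**Lemma 4.** *We have $\mathcal D(F)\le C\max_{n,v}\|w_{n,v}\|_\infty$.*

*Proof.* Change one input $U_z$ of stage $h$, and hold the other inputs of stages $1,\dots,h$ fixed. This affects a bounded number of cost terms of stage $h$, and at most $\Lambda$ blocks at the end of that stage.

For $h'\ge h$, let $\mathbf p_{h'}$ be the vector of probabilities that the blocks disagree at the end of stage $h'$. Apply (7) to a single gate, changing the blocks one at a time. This gives $\mathbf p_{h'+1}\le\mathcal C_{h'+1}\mathbf p_{h'}$. By the column sums, the expected number of disagreeing blocks after $t$ further stages is at most $\Lambda K\alpha^t$.

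Each such block affects a bounded number of cost terms of the next stage. Summing over $t$ bounds the expected absolute change of $F$, and hence $|d_z|$. ∎

The next lemma is the central step. It passes from the first-order information (7) to mixed differences of every order.

**Lemma 5.** *There are constants $\vartheta\in(0,1)$ and $\mu,C>0$ such that each term $f=w_{n,v}(X_n)$ of (2) satisfies $\mathcal V(f)\le C\|w_{n,v}\|_\infty$.*

*Proof.* We may assume that $\|w_{n,v}\|_\infty=1$. Let $H$ be the stage containing step $n$.

*Step 1: weights.* Define the vectors

$$r_h=\sum_{t=0}^h\alpha^{-t/2}\,\mathcal C_h\cdots\mathcal C_{h-t+1}\mathbf 1,$$

where the term $t=0$ is $\mathbf 1$. Their entries lie between $1$ and $K'=K/(1-\sqrt\alpha)$, and $\mathcal C_hr_{h-1}=\sqrt\alpha\,(r_h-\mathbf 1)$. With $\eta=\sqrt\alpha/(\Lambda K')$, it follows that

$$\sum_{b'\in\mathcal N(b)}\big(c_h(b,b')+\eta\big)\,r_{h-1}(b')\le\sqrt\alpha\,r_h(b). \tag{8}$$

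For a nonempty set $S$ of variables read by the gate $(h,b)$, put

$$\omega_h(b,S)=\begin{cases}c_h(b,b')+\eta&\text{if $S$ consists of a single block }b',\\ 2^{|S|-1}&\text{otherwise.}\end{cases}$$

*Step 2: a chain rule for mixed differences.* For $0\le h<H$, let $f_h$ be $f$ regarded as a function of the state at the end of stage $h$ and of the later inputs. For a set $J$ of blocks and a set $Z$ of later inputs, put

$$|f_h|_{J,Z}=\sup\mathbb E|\partial_J\partial_Zf_h| .$$

The supremum is over two values for each variable in $J\cup Z$ and one value for each other block. The expectation is over the later inputs outside $Z$.

Let $1\le h<H$. Let $Z$ be a set of inputs of stage $h$, let $Z'$ be a set of later inputs, and put $M=J\cup Z$. An *assignment* is a map $\pi$ from $M$ to the blocks such that the gate $(h,\pi(a))$ reads $a$, for every $a\in M$. We claim that

$$|f_{h-1}|_{J,Z\cup Z'}\le\eta^{-\Lambda|Z|}\sum_\pi|f_h|_{\pi(M),Z'}\prod_{b\in\pi(M)}\omega_h\big(b,\pi^{-1}(b)\big). \tag{9}$$

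Fix the values in the supremum on the left. Let $\nu_b$ be the unit mass at the output of the gate $(h,b)$, so that $f_{h-1}$ is the integral of $f_h$ against $\bigotimes_b\nu_b$. Order the blocks. For one variable $a$, telescoping gives

$$\partial_a\bigotimes_b\nu_b=\sum_b\Big(\bigotimes_{\tilde b<b}\nu_{\tilde b}\Big)\otimes\partial_a\nu_b\otimes\Big(\bigotimes_{\tilde b>b}\nu_{\tilde b}\Big),$$

where $a$ takes its first value in the factors before $b$ and its second value in those after $b$. Only gates that read $a$ contribute. Repeating this for every $a\in M$ yields

$$\partial_M\bigotimes_b\nu_b=\sum_\pi\bigotimes_b\partial_{\pi^{-1}(b)}\nu_b .$$

In the factor $b$, each variable outside $\pi^{-1}(b)$ has a fixed value determined by $\pi$ and $b$.

Consider one assignment, and condition on the inputs of stage $h$ outside $Z$. For $b\notin\pi(M)$, the factor is a unit mass. For $b\in\pi(M)$, it is a sum of $2^{|\pi^{-1}(b)|-1}$ differences of two unit masses. The later inputs are independent of stage $h$. After we apply $\partial_{Z'}$, the conditional expected absolute value of this term is therefore at most

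$$|f_h|_{\pi(M),Z'}\prod_{b\in\pi(M)}2^{|\pi^{-1}(b)|-1}.$$

Let $I$ be the set of those $b$ for which $\pi^{-1}(b)$ is a single block $b'$. The term vanishes unless, for every $b\in I$, the gate gives different outputs on two fixed states that differ only on $b'$. Apply (7) to the gates of $I$ that read no input of $Z$. There are at most $\Lambda|Z|$ other gates in $I$, and for each of them we use $1\le\omega_h(b,\{b'\})/\eta$. This proves (9).

*Step 3: trees.* Let $J_0$ be the set of blocks that meet $B(v,R+T)$, and let $Z_0$ be the set of inputs of stage $H$ at their sites. Their total number $k_0$ is bounded by a constant. The function $f_{H-1}$ depends only on these variables. Thus $|f_{H-1}|_{J,Z}$ is at most $2^{k_0}$, and it vanishes unless $J\subseteq J_0$ and $Z\subseteq Z_0$.

Start from $|f|_Z\le|f_0|_{\emptyset,Z}$ and apply (9) for $h=1,\dots,H-1$. Each sequence of assignments that contributes defines a rooted tree $\mathcal T$, as follows.

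- The children of the root are gates $(H-1,b)$ with $b\in J_0$, and inputs in $Z_0$.
- A gate $(h,b)$ of the tree has the nonempty set of children $\pi^{-1}(b)$, in which a block $b'$ stands for the gate $(h-1,b')$.
- The leaves are exactly the inputs in $Z$.

The tree determines the assignments. Let $\omega(\mathcal T)$ be the product of the weights $\omega_h$ of its gates. Then

$$|f|_Z\le2^{k_0}\eta^{-\Lambda|Z|}\sum_{\mathcal T\text{ with leaves }Z}\omega(\mathcal T). \tag{10}$$

The inputs read by the gates of $\mathcal T$, together with $Z_0$, form a connected set of updates containing $Z$. If $\mathcal T$ has $g(\mathcal T)$ gates, we deduce that

$$\tau(Z)\le C_1\big(1+g(\mathcal T)\big). \tag{11}$$

*Step 4: summing over trees.* Choose $\mu_0>0$ with $e^{\mu_0}\sqrt\alpha<1$. Then choose $\zeta\in(0,1/K')$ such that

$$e^{\mu_0}\big(\Lambda+4^\Lambda K'^2\big)\zeta\le1-e^{\mu_0}\sqrt\alpha .$$

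Let $Y_h(b)$ be the sum of $e^{\mu_0g(\mathcal T)}\zeta^{2\#\text{leaves}}\omega(\mathcal T)$ over all trees hanging from the gate $(h,b)$, that gate included. We now allow a variable to occur in several branches, which only increases the sum. Set $Y_0=0$.

We show by induction that $Y_h\le\zeta r_h$. The children of $(h,b)$ are one gate, one input, or a set of at least two variables. Treating these cases in turn, and using (8) for the first, we get

$$Y_h(b)\le e^{\mu_0}\Big(\sqrt\alpha\,\zeta r_h(b)+\Lambda\zeta^2+4^\Lambda(K'\zeta)^2\Big)\le\zeta r_h(b).$$

In particular $Y_h\le1$. The corresponding sum over complete trees is then at most $2^{k_0}$. Take $\vartheta=\zeta^2\eta^\Lambda$ and $\mu=\mu_0/C_1$. By (10) and (11), $\mathcal V(f)\le4^{k_0}e^{\mu_0}$. ∎

*Proof of Theorem 1.* Lemmas 2, 4 and 5 give

$$\sum_{A\ne\emptyset}e^{\lambda\operatorname{size}(A)}\widehat F(A)^2\le C\max_{n,v}\|w_{n,v}\|_\infty\sum_{n,v}\|w_{n,v}\|_\infty .$$

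A set that is not short has size at least $\ell+1>\ln N/(2\ln\kappa)$. Lemma 1 now gives the result with $\gamma=\lambda/(2\ln\kappa)$. ∎

*The exponent must depend on the chain.* One might hope that sorting, or some other use of the states, would give a single exponent for all synchronizing chains. Call a simulation of $N$ copies *admissible* if it has two properties:

- given all earlier steps of all copies, the inputs of any one copy at the current step are independent and uniform;
- the method uses the chain only through its graph, its initial state and the states produced so far.

Our method is admissible. So is randomized sorted QMC with any sorting rule fixed independently of the chain.

**Proposition 1.** *Let $0<\varepsilon\le1$. There are $K$ and $\alpha$ with the following property. For every $N=2^m$ and every admissible method, there is a time-homogeneous chain with $\Delta\le3$ and $Q=2$ that satisfies (D) with these constants, and a coordinate $X_n(v)\in\{-1,0,1\}$ whose average over the copies has variance at least $\frac14N^{-1-\varepsilon}$.*

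*Proof.* Let $k$ be the least power of $2$ with $k\ge m+1$. Take a complete binary tree with $k$ leaves at level $0$, and insert $i$ new vertices into each edge between levels $i-1$ and $i$. The resulting graph has $k'\le5k$ vertices that are not leaves.

Let $p=2^{-\varepsilon/20}$, let $X_0=0$, and let $S$ be a nonempty set of leaves. At each step, every leaf takes a fair random sign. Every other vertex takes the value $0$ if its input is at least $p$. Otherwise it takes the product of the previous values of its children, except that the parent of a leaf outside $S$ takes the square of that leaf's value.

We may take $c_n(v,v')=p$ when $v'$ is a child of $v$, and $0$ otherwise. A downward path of length $t$ meets at most $1+\sqrt{2t}$ branch vertices. Products of $t$ matrices thus have column sums at most $p^t$ and row sums at most $p^t2^{1+\sqrt{2t}}$. Hence (D) holds with $\alpha=\sqrt p$ and a constant $K$ depending only on $\varepsilon$.

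Let $v$ be the root, and let $n-1$ be its distance to the leaves. Given the first step, the average of $X_n(v)$ over the copies has expectation $p^{k'}M_S$, where

$$M_S=\frac1N\sum_i\prod_{u\in S}X_1^i(u).$$

The joint law of the states after the first step does not depend on $S$, and $\mathbb EM_S=0$. The empirical distribution of the leaf signs has at most $N$ atoms. Parseval's identity therefore gives

$$\sum_{S\ne\emptyset}M_S^2\ge\frac{2^k}N-1\ge\frac{2^k}{2N}.$$

Some $S$ thus has $\mathbb EM_S^2\ge1/(2N)$. Since $k\le2(m+1)$, the variance for this chain is at least $p^{20(m+1)}/(2N)=2^{-1-\varepsilon}N^{-1-\varepsilon}$. ∎

## 5 Examples

In each example, the constants in Theorem 1 do not depend on the size of the system or on the number of steps.

### 5.1 Systematic scan under Dobrushin's condition

Split $V$ into $q$ classes, and update them in cyclic order, one class per step. If no class contains two neighbors, this amounts to changing one coordinate at a time in a fixed order. Suppose that the influences on an updated site are bounded as in (D) by a matrix $\mathcal C$ with row and column sums at most $\alpha_0<1$. The row of a resting site is that of the identity.

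The path argument for systematic scan is standard; compare [DGJ08]. An entry of a product of $t$ step matrices is a sum over paths that either wait at a resting site or move to a site being updated. A path makes at least $\lfloor t/q\rfloor$ moves. Its sequence of sites determines their timing, because each site is updated at most once during the lifetime of a value. The product is therefore bounded entrywise by $\sum_{l\ge\lfloor t/q\rfloor}\mathcal C^l$, and (D) holds.

For two-valued spins updated by a threshold, the probability of disagreement is the difference between two conditional probabilities. The condition is then Dobrushin's, for rows and columns. On any graph of maximum degree $\Delta$, it covers the following Gibbs samplers:

- the Ising model with arbitrary fields and couplings of either sign, of absolute value at most $\beta$, when $\Delta\tanh\beta<1$;
- the hard-core model with activity less than $1/(\Delta-1)$.

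### 5.2 A lattice network of finite queues

Place a station with capacity $q$ at each site of a $d$-dimensional box or torus. At each step, every station executes an independently drawn instruction. The instruction says whether one customer arrives from outside, and whether a service is attempted. It also says whether a served customer leaves the network or goes to a specified neighbor. Services act on the customers present at the start of the step, and customers in excess of the capacity are then lost.

Assume only that the instruction "one arrival, no service" has probability at least $\rho>0$ at every station and step. Loads and routing probabilities are otherwise arbitrary. To fit (1), let a site store its queue length and its next instruction. Then $Q\le4d+4$.

Consider two networks that receive the same instructions and differ by one customer. After each step, they are equal or still differ by one customer. If the station of the extra customer executes "one arrival, no service" $q$ times in succession, both queues fill up and the difference disappears.

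For two arbitrary starting states, the stored instructions agree after one step. Only stations within distance $T$ of a given site can affect it, and their queue lengths can be matched by at most $q(2T+1)^d$ changes of one customer. Hence

$$\delta(T)\le q(2T+1)^d(1-\rho^q)^{\lfloor(T-1)/q\rfloor},$$

and (L) holds with a $T$ depending only on $d,q,\rho$.

### 5.3 The Ising model above the critical temperature

Consider the ferromagnetic Ising model in zero field on a $d$-dimensional torus of even side, at inverse temperature $\beta<\beta_c(d)$. Apply threshold heat-bath updates alternately to the even and the odd sites, so that two steps make one sweep. We use two published results.

- For the continuous-time heat-bath dynamics on the torus started from all plus, with rate-one clocks, the expected spin at time $r$ is at most $Ce^{-cr}$. The constants $C,c>0$ depend only on $\beta$ and $d$. This is due to Martinelli and Olivieri [MO94]; see [LS16, Lemma 2.1].
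- Starting from all plus, the law after a fixed sequence of heat-bath updates is stochastically dominated by the law after any subsequence of it. This is the censoring inequality of Peres and Winkler [PW13].

By monotonicity and spin-flip symmetry, $\delta(2t)\le\max_v\mathbb EX^+_{2t}(v)$, where $X^+$ starts from all plus. Fix $v$, and run the continuous-time dynamics up to time $r=t/(e^2(2d+1))$.

Call a sequence of clock rings a *cascade* if the times increase and consecutive sites are equal or adjacent. The spin at $v$ depends only on the rings in cascades that end at $v$. The expected number of such cascades of length $t$ is at most $((2d+1)r)^t/t!\le e^{-t}$.

Suppose that there is none. Place each relevant ring in the sweep whose number is the length of the longest cascade ending with that ring. This preserves the order of rings at equal or adjacent sites, so it leaves the spin at $v$ unchanged. It also exhibits the relevant rings as a subsequence of $t$ sweeps. The two quoted results give

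$$\delta(2t)\le Ce^{-cr}+2e^{-t}.$$

Thus (L) holds with a $T$ depending only on $\beta$ and $d$.

## 6 Conclusion

For local chains that satisfy (D) or (L), a digital net that depends only on the interaction graph improves the MC variance bound by a fixed power of $N$. The improvement is uniform in the number of coordinates and steps, and the work stays of the same order as for MC. Proposition 1 shows that the power must deteriorate as synchronization weakens, for admissible methods that sort as well as for ours.

The exponent produced by our proof is small, and we have neither optimized it nor tested the method numerically. The theorem bounds a variance, whereas [ELL08] bounds a worst-case error. It does not cover schedules that pick one site at random at each step, networks with unbounded queues, or the Ising model at $\beta\ge\beta_c$. These cases, and the best exponent for a given rate of synchronization, remain open.
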